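# A Short Proof of Exact Amplitude Recovery for Multi-View Compressive Phase Retrieval With Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work revisits Yang's guarantee that a network of partial-view sensors can recover the support and amplitude of a sparse signal from outlier-corrupted intensity measurements. We derive both parts of the guarantee from one observation: almost surely, a normalized measurement that vanishes or occurs twice equals the squared signal entry seen by its device. The proof needs one quadratic equation and one count. It covers the whole original parameter range and tolerates about twice as many outliers. One correction is unavoidable, because the amplitude theorem is false as printed: the value zero must be excluded from the vote on a nonzero entry. We also determine the exact parameter range in which the printed statement holds, and treat outliers chosen with knowledge of the sensing matrices.

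**Index Terms.** Compressive phase retrieval, multi-view sensing, outliers, disjunct matrices, verification decoding.

## I. Introduction

Devices in a wireless sensor network often see only part of the signal they monitor, and some of their readings may be grossly wrong. Recovery of a sparse signal from such partial views was studied in [1] for linear measurements. For intensity measurements, Yang [2] proposed a protocol that identifies the support by counting zeros and then finds each amplitude by a vote. Related counting and voting rules appeared earlier in [3] for a single full-view device.

The main result of [2], stated in its Theorems 1 and 2, is that both stages are exact. The proof given there, which is the only one we know of, uses four counting bounds: two on zeros and two on votes. It also relies on continuity of the sensing entries twice, tacitly for the support and explicitly for the amplitudes. Its upper bound on incorrect votes overlooks the zeros reported by blocked devices, and these zeros can win the vote.

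In this letter, we prove both stages at once, without a majority argument. We exclude zero from the vote, which costs nothing because the server votes only on entries it has declared nonzero. The idea that vanishing or matching measurements can be trusted comes from verification decoding [4]–[6]; see in particular [7, Theorem 1] for noiseless linear measurements. The count of usable rows and the choice of an unblocked group follow [2], whose Appendix B also asserts that incorrect votes are distinct. Our contribution is a single verification statement, valid under blockage and outliers, that settles both stages. No result from these works is assumed in the proofs.

## II. Problem Statement and Basic Assumptions

Let $\mathbf s\in\mathbb R^N$ have support $\mathcal K$, with $|\mathcal K|=K<N$. Device $i$, $1\le i\le I$, sees the vector $\mathbf s^{(i)}$ with entries $d_n^{(i)}s_n$, where the masks $d_n^{(i)}\in\{0,1\}$ are unknown. It senses this vector with a real $M_i\times N$ matrix $\boldsymbol\Phi^{(i)}$, where $M_i<N$.

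We number the rows of all devices consecutively. If row $m$ belongs to device $i$, we put $a_{m,n}=d_n^{(i)}s_n\in\{0,s_n\}$. The measurements are

$$y_m=\Big(\sum_{n=1}^N\phi_{m,n}a_{m,n}\Big)^2+w_m, \tag{1}$$

where $\mathbf w$ is the outlier vector. Row $m$ is *corrupted* if $w_m\ne0$. Let $\mathcal C_n=\{m:\phi_{m,n}\neq0\}$.

We condition throughout on the signal, the masks and the sets $\mathcal C_n$. As in [2], the nonzero entries $\phi_{m,n}$ are independent and have continuous distributions. Unless stated otherwise, $\mathbf w$ is an arbitrary fixed vector. By conditioning, this covers random outliers that are independent of the nonzero sensing entries, such as those simulated in [2]. Outliers that may depend on these entries are called *adaptive* and are treated in Section III-C.

**Definition 1** ([8]). A matrix is *$K^t$-disjunct* if, for any column and any $K$ further columns, at least $t+1$ rows are nonzero in the first column and zero in all the further ones.

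Since $K<N$, the same property then holds for fewer than $K$ further columns.

**Assumption 1.** The devices are divided into $B$ groups known to the server, and the rows of each group form a $K^t$-disjunct matrix.

Let $K_o$ be the largest number of corrupted rows in a group, and let $\alpha=\max_n\sum_i(1-d_n^{(i)})$ be the blockage level.

## III. Cooperative Global Signal Amplitude Reconstruction

### A. Support Identification and Voting Rules

Both stages of the protocol in [2] can be expressed through the ratios

$$r_{m,n}=y_m/\phi_{m,n}^2,\qquad m\in\mathcal C_n .$$

**Step I: Support Identification.** Given a threshold $\eta>0$, a group *accepts* index $n$ if fewer than $\eta$ of its ratios $r_{m,n}$ are zero. The estimate $\hat{\mathcal K}$ consists of the indices accepted by at least one group.

**Step II: Amplitude Voting.** A group that accepts $n$ casts one vote for $r_{m,n}$ for each of its rows in $\mathcal C_n\setminus\bigcup_{n'\in\hat{\mathcal K}\setminus\{n\}}\mathcal C_{n'}$. Let $V_n(v)$ be the total number of votes for $v$, counted with multiplicity as in [2, Eq. (13)]. After squaring, the estimate in [2, Eq. (6)] reads

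$$|\hat s_n|^2=\arg\max_{v\ge0}V_n(v). \tag{2}$$

Theorems 1 and 2 of [2] state that Step I and (2) are exact under Assumption 1 whenever

$$\alpha\le B-1,\qquad K_o<t/2,\qquad K_o<\eta<t+1-K_o. \tag{3}$$

Section V shows that (2) can fail under (3), even without noise. We therefore use

$$|\hat s_n|^2=\arg\max_{v>0}V_n(v). \tag{4}$$

### B. Exact Support and Amplitude Recovery

The key observation is that, with probability one, for all $n$ and all $m\in\mathcal C_n$,

$$r_{m,n}\in\{0\}\cup\{r_{m',n}:m'\in\mathcal C_n,\ m'\ne m\}\quad\Longrightarrow\quad r_{m,n}=a_{m,n}^2. \tag{5}$$

Two matching nonzero votes thus identify the amplitude, however many incorrect votes are cast. This leads to the main theorem, whose hypotheses are implied by (3).

**Theorem 1.** *Under Assumption 1, suppose that $\alpha\le B-1$, $K_o<t$ and $0<\eta\le t+1-K_o$. Then, with probability one, $\hat{\mathcal K}=\mathcal K$ and, for every $n\in\mathcal K$, the unique nonzero value with at least two votes is $s_n^2$. In particular, (4) recovers the amplitude of $\mathbf s$ exactly.*

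*Proof:* See Appendix A.

For $\eta\le1$, an accepting group has no zero ratio, so (2) and (4) agree. The printed rule can therefore also be repaired by setting $\eta=1$, a choice that (3) forbids when outliers are present.

### C. Adaptive Outliers and the Printed Rule

The next result is not needed for Theorem 1. It covers the strongest reading of [2], in which the outliers are chosen after the sensing matrices are drawn. Let $z=\lceil\eta\rceil-1$ be the largest number of zero ratios that an accepting group can have.

**Theorem 2.** *Under Assumption 1 and (3), the following hold with probability one, simultaneously for all $\mathbf w$ with at most $K_o$ nonzero entries per group.*

1. *$\hat{\mathcal K}=\mathcal K$.*
2. *For $n\in\mathcal K$, the unique nonzero value that receives more than $t/2$ votes from a single group is $s_n^2$.*
3. *If $2z+K_o\le t+1$, the printed rule (2) is exact.*

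*Proof:* See Appendix B.

By parts 1 and 2, the same messages determine the amplitude throughout (3), even against adaptive outliers. The condition in part 3 is necessary, already for fixed outliers, as Section V shows.

## IV. Local Signal Reconstruction

For completeness, we record what the amplitudes determine at each device. In the noiseless case, the minimizers of [2, Eq. (10)] correspond to the solutions of

$$|\boldsymbol\Phi^{(i)}\mathbf x|^2=|\boldsymbol\Phi^{(i)}\mathbf s^{(i)}|^2,\qquad x_n\in\{0,\pm|s_n|\}\ \text{ for all } n. \tag{6}$$

Let $H_i$ be the graph on the support of $\mathbf s^{(i)}$ in which two indices are adjacent if some row of $\boldsymbol\Phi^{(i)}$ is nonzero at both.

**Theorem 3.** *Suppose that no column of $\boldsymbol\Phi^{(i)}$ indexed by $\mathcal K$ is zero. With probability one, the solutions of (6) are exactly the vectors obtained from $\mathbf s^{(i)}$ by multiplying by one sign on each connected component of $H_i$.*

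*Proof:* See Appendix C.

Theorem 3 of [2] claims uniqueness up to a global sign when the bipartite graph of all rows and columns of $\boldsymbol\Phi^{(i)}$ is connected. That condition is insufficient. For $N=3$, two rows with supports $\{1,2\}$ and $\{2,3\}$ give a connected graph but cannot distinguish $(s_1,0,s_3)$ from $(s_1,0,-s_3)$. The need for a signal-dependent graph is well known; see, e.g., [9, Example 2.4].

## V. Performance Evaluation

We evaluate the voting rules on a network whose votes can be counted exactly. Choose any $t$, $K_o$ and $\eta$ that satisfy (3) and $2z+K_o\ge t+2$. Then $1\le z\le t-K_o$. Take $N>t$, $\mathcal K=\{1\}$ and $B=t+3$.

For every $n$, give each group $t+1$ rows with support $\{n\}$. This pattern is $K^t$-disjunct and has positive probability under the Bernoulli design of [2]. In each of the first $t+2$ groups, assign $z$ rows of $\mathcal C_1$ to one device that cannot see $s_1$, and set $w_m=1$ on $K_o$ other rows of $\mathcal C_1$. There are no further outliers. Every row not assigned to a blocked device has its own full-view device, so $\alpha=B-1$.

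**Zero must be excluded.** Every group accepts index 1, and

$$V_1(s_1^2)=(t+2)(t+1-K_o-z)+t+1<(t+2)z=V_1(0),$$

because $t+1-K_o-z\le z-1$. Hence (2) fails for every realization of the nonzero entries. For example, with $t=2$, $K_o=0$ and $\eta=5/2$, zero wins by eight votes to seven. With $t=7$ and $K_o=3$, the construction applies to every threshold allowed by (3). The step that fails in [2] is its inequality (14), applied to the value zero.

**Adaptive outliers need a different rule.** Take $t=7$ and $K_o=3$, and replace each outlier by $w_m=s_1^2\phi_{m,1}^2$. Since $z\ge3$, we have $V_1(2s_1^2)=27$ and $V_1(s_1^2)=9(5-z)+8\le26$. Thus (4) fails as well, whereas part 2 of Theorem 2 still applies.

**The bound $K_o<t$ is sharp for (4).** Use a single group of the above form with no blockage, and set $w_m=1$ on $t\ge1$ rows of $\mathcal C_1$. The $t+1$ votes are positive and almost surely distinct, so they tie.

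## Appendix A: Proof of Theorem 1

We first prove (5). Let $m\in\mathcal C_n$, and let $v$ be either $0$ or $r_{m',n}$ with $m'\ne m$. Condition on all sensing entries except $x=\phi_{m,n}$. Then $v$ and $c=\sum_{n'\ne n}\phi_{m,n'}a_{m,n'}$ are constants, and $r_{m,n}=v$ reads

$$(a_{m,n}x+c)^2+w_m=vx^2 .$$

Unless $v=a_{m,n}^2$, this equation has degree two in $x$ and so holds with probability zero. There are finitely many choices of $n,m,m'$, and (5) follows.

By Assumption 1, each group has at least $t+1-K_o\ge\max\{\eta,2\}$ uncorrupted rows in $\mathcal C_n\setminus\bigcup_{n'\in\mathcal K\setminus\{n\}}\mathcal C_{n'}$. On these *clean* rows, $r_{m,n}=a_{m,n}^2$.

If $n\notin\mathcal K$, the clean ratios are zero, so no group accepts $n$. Hence $\hat{\mathcal K}\subseteq\mathcal K$, and all clean rows of an accepting group vote.

If $n\in\mathcal K$, then $\alpha\le B-1$ leaves an *unblocked* group, in which $a_{m,n}=s_n$ on every row. By (5), this group has no zero ratio. It therefore accepts $n$, and its clean rows give $s_n^2$ at least two votes. By (5) again, any value with at least two votes is $0$ or $s_n^2$. ∎

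## Appendix B: Proof of Theorem 2

The count of clean rows in Appendix A is deterministic, so $\hat{\mathcal K}\subseteq\mathcal K$ for every admissible $\mathbf w$. Now apply (5) to the noiseless measurements. Almost surely, their ratios are nonzero whenever $a_{m,n}\ne0$, and this event does not involve $\mathbf w$. For $n\in\mathcal K$, an unblocked group then has at most $K_o<\eta$ zero ratios and accepts $n$. This proves part 1.

An uncorrupted vote is $0$ or $s_n^2$, so any other value receives at most $K_o<t/2$ votes per group. An unblocked group gives $s_n^2$ at least $t+1-K_o>t/2$ votes. This proves part 2.

Finally, fix $v\ne s_n^2$. Each accepting group gives $v$ at most $\max\{z,K_o\}=z$ votes and gives $s_n^2$ at least $t+1-K_o-z\ge z$ votes. An unblocked group gives $s_n^2$ at least $t+1-K_o>z$ votes. Summing over the accepting groups yields $V_n(s_n^2)>V_n(v)$, which proves part 3. ∎

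## Appendix C: Proof of Theorem 3

We follow [2, Appendix C] and correct its last step. For a row $\boldsymbol\phi_m$ of $\boldsymbol\Phi^{(i)}$, the equation in (6) says that $\boldsymbol\phi_m(\mathbf x-\mathbf s^{(i)})=0$ or $\boldsymbol\phi_m(\mathbf x+\mathbf s^{(i)})=0$. A nonzero linear form in independent continuous variables vanishes with probability zero, and there are finitely many candidates $\mathbf x$. Almost surely, therefore, a candidate is a solution if and only if it equals $\mathbf s^{(i)}$ or $-\mathbf s^{(i)}$ on the support of each row.

These supports cover $\mathcal K$, and both vectors vanish outside $\mathcal K$. The condition is thus equivalent to $x_n=\pm s_n^{(i)}$ for all $n$, with the same choice of sign at adjacent vertices of $H_i$. ∎

## References

[1] Z. Tian, Z. Zhang, and L. Hanzo, "Distributed multi-view sparse vector recovery," *IEEE Trans. Signal Process.*, vol. 71, pp. 1448–1463, 2023.

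[2] M.-H. Yang, "Robust distributed phase retrieval for multi-view compressive networked sensing with outliers," arXiv:2505.24651, 2025.

[3] M.-H. Yang, Y.-W. P. Hong, and J.-Y. Wu, "Sparse affine sampling: Ambiguity-free and efficient sparse phase retrieval," arXiv:2105.11381, 2021.

[4] M. G. Luby and M. Mitzenmacher, "Verification-based decoding for packet-based low-density parity-check codes," *IEEE Trans. Inf. Theory*, vol. 51, no. 1, pp. 120–127, 2005.

[5] S. Sarvotham, D. Baron, and R. G. Baraniuk, "Sudocodes: Fast measurement and reconstruction of sparse signals," in *Proc. IEEE Int. Symp. Inf. Theory*, 2006.

[6] F. Zhang and H. D. Pfister, "On the iterative decoding of high-rate LDPC codes with applications in compressed sensing," arXiv:0903.2232, 2009.

[7] Y. Eftekhari, A. Heidarzadeh, A. H. Banihashemi, and I. Lambadaris, "Density evolution analysis of node-based verification-based algorithms in compressed sensing," arXiv:1104.0224, 2011.

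[8] A. J. Macula, "Error-correcting nonadaptive group testing with $d^e$-disjunct matrices," *Discrete Appl. Math.*, vol. 80, pp. 217–222, 1997.

[9] C. Cheng, I. Daubechies, N. Dym, and J. Lu, "Stable phase retrieval from locally stable and conditionally connected measurements," arXiv:2006.11709, 2020.
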